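# A Short Convergence Proof for Group-based Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Liu, Wei, Gao, and Wang bound the convergence rate of Group-FEL, a hierarchical federated learning method with probabilistic group sampling, through six lemmas. We give a self-contained proof with one lemma, which controls client drift and group drift by a single linear inequality. The published inequality is false as printed, so we prove a repaired version, in which two coefficients and the learning-rate condition change. One-dimensional examples show that each change is needed and is of the right order. Under the repaired learning-rate condition, we also obtain the published inequality with all of its printed constants, provided that its free parameter $\Gamma_p$ exceeds an explicit threshold independent of the learning rate and the number of rounds.

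**Index Terms**—Hierarchical federated learning, convergence analysis, group sampling, client drift, non-IID

## 1 Introduction

Hierarchical federated learning (HFL) places edge servers between the clients and the cloud [2]. In the Group-FEL framework of Liu *et al.* [1], clients are partitioned into groups, and the cloud samples a few groups in each round. The main theorem of [1] (Theorem 5 there) bounds the average squared gradient norm for smooth, possibly non-convex losses. It separates the heterogeneity of groups from that of clients, which motivates forming groups whose data resemble the global data.

The proof in [1] follows the hierarchy. It treats a group round as a gradient step on a surrogate function, and bounds the variance, smoothness, and heterogeneity of that surrogate. It then bounds the drift of the group model and the two error terms of the descent inequality. The analysis of Wang *et al.* [3] also nests one drift estimate inside another.

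In this paper, we show that no nesting is needed. Every client model equals the current global model minus a sum of gradient steps, and group aggregation only replaces some of these steps by averages. Averages do not increase the largest root-mean-square error, so one estimate covers both levels. We express that estimate through the direction actually taken, which lets it cancel against a term already present in the descent inequality.

The theorem cannot be proved for all the constants that its statement allows, because there are counterexamples. Our contributions are as follows:

- We prove a convergence bound for Group-FEL (Theorem 2) under the assumptions of [1], with arbitrary data sizes and non-uniform sampling. No result of [1] or of any other federated learning paper is used.
- We deduce the published bound in two forms (Corollary 3): with two corrected coefficients for every admissible $\Gamma_p$, and with the printed coefficients for large $\Gamma_p$.
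- We show that neither correction, nor the change in the learning-rate condition, can be omitted (Section 4.3).

Section 2 describes the framework, and Section 3 contains the entire convergence proof. Section 4 treats the published form of the bound. Section 5 discusses related works, and Section 6 concludes.

## 2 Group-based HFL Framework

### 2.1 System Architecture

The clients are partitioned into a set $\mathcal G$ of groups. Client $i$ has $n_i$ data entries and a loss $f_i:\mathbb R^d\to\mathbb R$. Group $g$ has $n_g$ entries, and there are $n$ entries in total. With $q_i=n_i/n_g$ for $i\in g$ and $w_g=n_g/n$, the group and global losses are

$$f_g=\sum_{i\in g}q_if_i,\qquad f=\sum_{g\in\mathcal G}w_gf_g .$$

### 2.2 Learning Algorithm

In global round $t$, a group starts from $x^g_{t,0}=x_t$ and performs $K$ group rounds. In group round $k$, each of its clients starts from $x^i_{t,k,0}=x^g_{t,k}$ and takes $E$ local steps, and the results are averaged:

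$$x^i_{t,k,e+1}=x^i_{t,k,e}-\eta\nabla f_i(x^i_{t,k,e};\xi^i_{t,k,e}),\qquad x^g_{t,k+1}=\sum_{i\in g}q_i\,x^i_{t,k,E}.$$

The cloud draws a set $\mathcal S_t$ of $S$ groups with $\mathbb P(g\in\mathcal S_t)=Sp_g>0$, independently of the past and of the mini-batches. It then applies the unbiased aggregation

$$x_{t+1}=x_t+\sum_{g}\theta_g\,(x^g_{t,K}-x_t),\qquad \theta_g=\frac{w_g}{Sp_g}\,\mathbb I\{g\in\mathcal S_t\}.\tag{1}$$

This is the update analyzed in [1] (see the proof of Lemma 7 there). As in the proofs of [1], all $E$ local steps and all $K$ group rounds enter the update. For the analysis we let every group train, since unsampled groups receive weight zero.

### 2.3 Sampling Constants

The weights satisfy $\theta_g\ge0$ and $\mathbb E\theta_g=w_g$. Put $\Theta=\sum_g\theta_g$ and

$$M=\max_g\frac{\mathbb E[\Theta\theta_g]}{w_g},\qquad \chi^2=\sup_x\,\mathbb E\Big\|\sum_g\theta_g\big(\nabla f_g(x)-\nabla f(x)\big)\Big\|^2 .$$

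Since $M\ge\mathbb E\Theta^2\ge(\mathbb E\Theta)^2=1$ and $\Theta\le\frac1S\sum_g 1/p_g$, we have

$$1\le M\le\frac1S\sum_g\frac1{p_g}.\tag{2}$$

If the weights always sum to one, for example when $p_g=w_g$, then $M=1$. Under full participation, $M=1$ and $\chi=0$.

Cauchy–Schwarz gives $\|\sum_g\theta_gY_g\|^2\le\Theta\sum_g\theta_g\|Y_g\|^2$. Hence, for any family of random vectors $(Y_g)$ independent of the weights,

$$\mathbb E\Big\|\sum_g\theta_gY_g\Big\|^2\le M\sum_gw_g\,\mathbb E\|Y_g\|^2.\tag{3}$$

The analysis also covers $S\le|\mathcal G|$ independent draws from $(p_g)$, with the indicator in (1) replaced by the number of times $g$ is drawn. In that case $\mathbb E[\Theta\theta_g]/w_g=(S-1+w_g/p_g)/S$, so (2) still holds.

## 3 Convergence Analysis

### 3.1 Assumptions and Lemma

We use the four assumptions of [1], for all clients $i$, groups $g$, and points $x,y$.

**Assumption 1. Gradient noise:** given all earlier steps, the noise $\nabla f_i(x;\xi^i)-\nabla f_i(x)$ of a local step has mean zero and second moment at most $\sigma^2$.

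**Assumption 2. Smoothness:** $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.

**Assumption 3. Local heterogeneity:** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$.

**Assumption 4. Group heterogeneity:** $\|\nabla f_g(x)-\nabla f(x)\|\le\zeta_g$, where $\zeta_g$ is one constant for all groups.

In [1], the noise bound is stated for every sample, which is stronger, and the zero mean is used implicitly. We do not need the noises of different clients to be independent. By (3) and Assumption 4, $\chi^2\le M\zeta_g^2$.

Throughout, let

$$H=KE,\qquad R=\sqrt H\,\sigma+(E-1)\zeta+H\zeta_g .$$

When studying round $t$, we condition on the earlier rounds and write $x=x_t$ and $v=\nabla f(x)$. We use the norm $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. All iterates have finite second moments, by induction, because Lipschitz gradients grow at most linearly.

**Lemma 1.** If $\eta HL\le\frac12$, then the update of each group can be written as

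$$x-x^g_{t,K}=\eta H\,\big(\nabla f_g(x)+\nu_g+b_g\big),\tag{4}$$

where $\nu_g$ and $b_g$ depend only on $x$ and the mini-batches, $\mathbb E\nu_g=0$, $\mathbb E\|\nu_g\|^2\le\sigma^2/H$, and

$$\|b_g\|_{\rm rms}\le\tfrac12\|v+b_g\|_{\rm rms}+2\eta LR.\tag{5}$$

The proof is in Section 3.3.

### 3.2 Main Theorem on Convergence

**Theorem 2.** Let Assumptions 1–4 hold, and let

$$0<\eta\le\frac1{2KELM}.\tag{6}$$

Then, for every $T\ge1$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\big(f(x_0)-\mathbb Ef(x_T)\big)}{\eta TKE}+4\eta L\big(M\sigma^2+KE\chi^2\big)+16\eta^2L^2R^2.\tag{7}$$

*Proof:* We twice use the inequality

$$(\alpha+\beta)^2\le\tfrac43\alpha^2+4\beta^2,\tag{8}$$

whose two sides differ by $(\alpha-3\beta)^2/3$.

Fix a round. Lemma 1 applies because $M\ge1$. By (1) and (4), $x_{t+1}=x-\eta H(u+z)$, where

$$u=\sum_g\theta_g(v+b_g),\qquad z=\sum_g\theta_g\big(\nabla f_g(x)-v\big)+\sum_g\theta_g\nu_g .$$

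Both sums in $z$ have mean zero. They are uncorrelated, because each $\nu_g$ has mean zero and is independent of the weights. With $U^2=\sum_gw_g\mathbb E\|v+b_g\|^2$, inequality (3) therefore gives

$$\mathbb E\|u\|^2\le MU^2,\qquad \mathbb E\|z\|^2\le\chi^2+M\sigma^2/H .$$

By (5) and (8), $\sum_gw_g\mathbb E\|b_g\|^2\le\frac13U^2+16\eta^2L^2R^2$. Averaging the identity $2\langle v,v+b_g\rangle=\|v\|^2+\|v+b_g\|^2-\|b_g\|^2$ with the weights $w_g$ then yields

$$2\,\mathbb E\langle v,u\rangle\ge\|v\|^2+\tfrac23U^2-16\eta^2L^2R^2 .$$

Smoothness gives $f(y)\le f(x)+\langle v,y-x\rangle+\frac L2\|y-x\|^2$. Taking $y=x_{t+1}$ and using $\mathbb Ez=0$ and (8), we obtain

$$\begin{aligned}\frac{2\big(f(x)-\mathbb Ef(x_{t+1})\big)}{\eta H}&\ge2\,\mathbb E\langle v,u\rangle-\eta HL\Big(\tfrac43\mathbb E\|u\|^2+4\,\mathbb E\|z\|^2\Big)\\&\ge\|v\|^2+\tfrac23(1-2\eta HLM)\,U^2-4\eta L(M\sigma^2+H\chi^2)-16\eta^2L^2R^2 .\end{aligned}$$

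The term with $U^2$ is non-negative by (6). Drop it, take total expectations, and average over $t=0,\dots,T-1$. The left side telescopes, which gives (7). □

### 3.3 Proof of Lemma 1

*Proof:* Fix a group $g$. Number the local steps of the round by $s=kE+e\in\{0,\dots,H-1\}$, with $0\le e<E$, and put $y^i_s=x^i_{t,k,e}$. Write the stochastic gradient of client $i$ at step $s$ as

$$\nabla f_i(x)+\varepsilon^i_s+\delta^i_s,\qquad\text{where }\ \delta^i_s=\nabla f_i(y^i_s)-\nabla f_i(x)$$

and $\varepsilon^i_s$ is the noise. Let $\bar\varepsilon_s$ and $\bar\delta_s$ denote the $q_i$-weighted averages over the group. Completed group rounds contribute averaged steps, and the current group round contributes the client's own steps:

$$x-y^i_s=\eta\sum_{r<kE}\big(\nabla f_g(x)+\bar\varepsilon_r+\bar\delta_r\big)+\eta\sum_{kE\le r<s}\big(\nabla f_i(x)+\varepsilon^i_r+\delta^i_r\big).\tag{9}$$

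After $K$ group rounds every step has been averaged. Thus (4) holds with $\nu_g=\frac1H\sum_{r<H}\bar\varepsilon_r$ and $b_g=\frac1H\sum_{r<H}\bar\delta_r$. By Assumption 1, each noise term, averaged or not, has mean zero and rms norm at most $\sigma$, and noise terms from different steps are uncorrelated. This proves the claims about $\nu_g$.

To bound $b_g$, set

$$D_s=\max_{i\in g,\ r\le s}\|\delta^i_r\|_{\rm rms},\qquad B=\frac1H\sum_{s<H}D_s .$$

The triangle inequality gives $\|\bar\delta_r\|_{\rm rms}\le D_r$, so $\|b_g\|_{\rm rms}\le B$. Apart from the factor $\eta$, the right side of (9) has three parts:

- The gradients sum to $kE\,\nabla f_g(x)+e\,\nabla f_i(x)$. By Assumptions 3 and 4, this has norm at most $s\|v\|+H\zeta_g+(E-1)\zeta$.
- The sum of the noise terms has rms norm at most $\sqrt H\sigma$.
- The sum of the $\delta$ terms has rms norm at most $\sum_{r<s}D_r$. This is at most $sB$, because $D_r$ is non-decreasing.

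By Assumption 2,

$$\|\delta^i_s\|_{\rm rms}\le L\|x-y^i_s\|_{\rm rms}\le\eta Ls\,(\|v\|+B)+\eta LR .$$

The right side is non-decreasing in $s$ and does not depend on $i$, so it also bounds $D_s$. The average of $\eta Ls$ over $s<H$ is at most $\eta LH/2\le\frac14$. Since $\|v\|\le\|v+b_g\|_{\rm rms}+B$, we get

$$B\le\tfrac14(\|v\|+B)+\eta LR\le\tfrac14\|v+b_g\|_{\rm rms}+\tfrac12B+\eta LR .$$

Solving for $B$ gives (5). □

### 3.4 Key Observations

Theorem 2 supports the three design conclusions drawn in [1].

First, group heterogeneity carries more weight than client heterogeneity. In $R$, the coefficient of $\zeta_g$ is $KE$, while that of $\zeta$ is $E-1$. Under partial participation, group heterogeneity also enters at first order in $\eta$, through $\chi$.

Second, sampling a group far less often than its data share suggests makes $M$ large, and this restricts the learning rate. If $f$ is bounded below, the choice $\eta=1/(2KELM\sqrt T)$ gives the rate $O(1/\sqrt T)$.

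Third, balanced data sizes reduce noise. Suppose that the clients' noises at each step are conditionally independent. Then all the $\varepsilon^i_s$ are uncorrelated, and

$$\mathbb E\Big\|\sum_g\theta_g\nu_g\Big\|^2\le\frac{\sigma^2}H\sum_g\mathbb E[\theta_g^2]\sum_{i\in g}q_i^2 .$$

The term $M\sigma^2$ in (7) can then be replaced by $\sigma^2\sum_g\mathbb E[\theta_g^2]\sum_{i\in g}q_i^2$. The inner sum is smallest when the clients of a group hold equal amounts of data.

## 4 The Published Bound

### 4.1 Statement

With the expectation on its left side made explicit, Theorem 5 of [1] asserts that

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{f(x_0)-\mathbb Ef(x_T)}{\lambda_1\eta TKE}+\frac{\lambda_s\Gamma_p}{\lambda_1SKE}+\frac{\gamma\Gamma(\lambda_2\sigma^2+\lambda_3\zeta^2+\lambda_4\zeta_g^2)}{\lambda_1}.\tag{10}$$

Here $\gamma=1+|g|^2\operatorname{Var}(q_i)$ and $\Gamma=1+|\mathcal G|^2\operatorname{Var}(w_g)$. Both are at least one, whichever group is used to compute $\gamma$. The parameter $\Gamma_p$ is constrained only by $\Gamma_p\ge\sum_g1/p_g$. The other constants are

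$$\begin{aligned}&0<\lambda_1\le\tfrac12-3\lambda_f\eta\gamma\Gamma KEL^2,&&\lambda_f=30\eta^2K^2(1+90\gamma\eta^2E^2L^2),\\&\lambda_2=3\lambda_\sigma\gamma L^2+5\eta^2E^2L^2,&&\lambda_s=\eta\gamma\Gamma K^2(1+10\eta^2E^2L^2\sigma^2),\\&\lambda_3=2700\eta^4\gamma K^2E^4L^2,&&\lambda_4=90\eta^2K^2E^2L^2,\end{aligned}$$

$$\lambda_\sigma=5K\eta^2E^2\Big[1+10\big((1+6K)E+9K\big)\eta^2EL^2+\tfrac{18K}{|g|E}\Big].$$

The printed learning-rate conditions are

$$2\eta KE\le1,\qquad 6(E-1)(2E-1)\eta^2L^2\le1,\qquad 36\gamma(K-1)(2K-1)\eta^2E^2L^2\le1.\tag{11}$$

When $M=1$ and $KE\ge2$, condition (6) admits every learning rate that (11) admits. Indeed, $(m-1)(2m-1)\ge\frac34m^2$ for $m\ge2$. So (11) gives $(\eta KEL)^2\le\frac1{27}$ if $K\ge2$, and $(\eta KEL)^2\le\frac29$ if $K=1$ and $E\ge2$. When $M=K=E=1$, the conditions (11) do not involve $L$, and they imply (6) if $L\le1$.

### 4.2 Derivation from Theorem 2

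**Corollary 3.** Let Assumptions 1–4 and (6) hold. Let $0<\lambda_1\le\frac12$ and $\Gamma_p\ge\sum_g1/p_g$.

(a) Inequality (10) holds with the printed $\gamma,\Gamma,\lambda_2,\lambda_4$, and with $\lambda_s,\lambda_3$ replaced by

$$\lambda_s'=2\eta KEL\,(\sigma^2+KE\zeta_g^2),\qquad\lambda_3'=22\eta^2(E-1)^2L^2 .$$

(b) Inequality (10) holds with all of its printed constants if, in addition,

$$\Gamma_p\ge\frac{SEL}{K}\Big(2M\sigma^2+2KE\chi^2+\frac{11(E-1)}K\zeta^2\Big).$$

*Proof:* Since $\frac1{15}+\frac1{22}+\frac1{90}<\frac18$, Cauchy–Schwarz gives

$$8R^2\le15H\sigma^2+22(E-1)^2\zeta^2+90H^2\zeta_g^2 .$$

Also $\lambda_2\ge15\eta^2HL^2$, because $\lambda_\sigma\ge5K\eta^2E^2$. Let $A$ be the left side of (10). Halving (7) and using $\lambda_1A\le A/2$, we obtain

$$\lambda_1A\le\frac{f(x_0)-\mathbb Ef(x_T)}{\eta TH}+2\eta L(M\sigma^2+H\chi^2)+\lambda_2\sigma^2+\lambda_3'\zeta^2+\lambda_4\zeta_g^2 .$$

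Part (a) follows from $\chi^2\le M\zeta_g^2$, $M\le\Gamma_p/S$, and $\gamma\Gamma\ge1$.

For (b), condition (6) gives $\lambda_3'\le11\eta L(E-1)/K$. Together with $\lambda_s\ge\eta K^2$, this yields

$$2\eta L(M\sigma^2+H\chi^2)+\lambda_3'\zeta^2\le\frac{\eta K\Gamma_p}{SE}\le\frac{\lambda_s\Gamma_p}{SKE}.\qquad\square$$

### 4.3 Necessity of the Corrections

All three examples have $d=1$, $L=1$, and equal data sizes, so $\gamma=\Gamma=1$. In the first two, the sampled group has weight one, so the biased and unbiased aggregation rules of [1] coincide with (1).

**Example 1 (the coefficient $\lambda_3$).** Take one group of two clients with exact gradients, and let $E\ge2$. Then $\sigma=\zeta_g=0$, and we take $S=\Gamma_p=1$. With $c=2\zeta/3$, define the two losses by

$$f_\pm'(x)=\frac x2\pm\Big(c+\frac12\max\{-c,\min\{x,c\}\}\Big).$$

Assumptions 1–4 hold, and $f'(x)=x/2$. On $[-c,c]$ we have $f_+'(x)=x+c$ and $f_-'(x)=-c$. As long as the iterates stay in this interval, a group round is the map

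$$x\mapsto x-\tfrac12\big(1-(1-\eta)^E\big)(x+c)+\tfrac12\eta Ec .$$

Its fixed point is

$$x^*=c\Big(\frac{\eta E}{1-(1-\eta)^E}-1\Big)=\tfrac12c\,\eta(E-1)\,(1+O(\eta)).$$

Start at $x_0=x^*$. For small $\eta$, all local iterates have size $O(\eta c)$ and stay in $[-c,c]$, so $x_t=x^*$ for every $t$. The first term on the right of (10) vanishes, and the left side equals

$$(x^*/2)^2=\tfrac1{36}\eta^2(E-1)^2\zeta^2\,(1+O(\eta)).$$

Since $\zeta$ is arbitrary, its coefficient must be at least of order $\eta^2(E-1)^2$. This is the order of $\lambda_3'$, whereas the printed $\lambda_3$ has order $\eta^4$.

For a numerical instance, take $K=E=2$, $\eta=10^{-4}$, $\zeta=10^4$, and $\lambda_1=\frac14$. All printed conditions hold, and $x^*=\eta c/(2-\eta)$. For every $T$, the left side of (10) exceeds $1/36$, while the right side is $4(10^{-4}+1.728\cdot10^{-3})<1/100$.

**Example 2 (the coefficient $\lambda_s$).** Take two single-client groups with losses $\frac12(x\mp\zeta_g)^2$, so that $f'(x)=x$ and $\zeta=\zeta_g$. Let the gradient noises be independent and uniform on $\{-\sigma,\sigma\}$. Sample one group uniformly, and take $\Gamma_p=4$.

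With $\rho=(1-\eta)^{KE}$, the iterate $x_{t+1}$ equals $\rho x_t$ plus an independent mean-zero term of variance

$$(1-\rho)^2\zeta_g^2+(1-\rho^2)\frac{\eta\sigma^2}{2-\eta}.$$

As $T\to\infty$, the left side of (10) therefore tends to

$$\frac{1-\rho}{1+\rho}\,\zeta_g^2+\frac{\eta\sigma^2}{2-\eta}=\frac\eta2\big(\sigma^2+KE\zeta_g^2\big)+O(\eta^2).$$

With either $\lambda_3$ or $\lambda_3'$, the right side tends to $4\eta K/(\lambda_1E)+O(\eta^2)$. So (10) fails for small $\eta$ and large $T$ whenever $\sigma^2+KE\zeta_g^2>8K/(\lambda_1E)$. Both summands of $\lambda_s'$ are needed, up to a constant factor.

**Example 3 (the factor $M$ in the learning rate).** Take two single-client groups, both with loss $x^2/2$ and exact gradients. Let $K=E=S=T=1$ and $p_1\le\frac12$. Then $M=1/(2p_1)$ and $\mathbb E\Theta^2\ge p_1M^2=M/2$. Since $x_1=(1-\eta\Theta)x_0$,

$$\mathbb Ex_1^2\ge\big(1-2\eta+\tfrac12\eta^2M\big)x_0^2\ge x_0^2\qquad\text{whenever }\eta M\ge4 .$$

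The right side of (10) is then bounded above independently of $x_0$, while the left side is $x_0^2$. So (10) fails for large $x_0$, whatever the values of $\lambda_s$, $\lambda_3$, and $\Gamma_p$. The printed conditions allow this case, for instance with $\eta=10^{-2}$ and $M=400$. In particular, the bound in (6) cannot be enlarged by a factor of $8$.

The first two examples correspond to two steps in [1]. The proof of Lemma 6 there replaces $E\nabla f(x_t)$ by gradients accumulated along the local trajectories, which omits the drift seen in Example 1. Equation (29) there keeps the variance caused by the mini-batches but omits the variance caused by the choice of groups, which Example 2 exhibits even when $\sigma=0$.

## 5 Related Works

### 5.1 Hierarchical Federated Learning

The framework and the form of the bound are due to Liu *et al.* [1], who build on the client-edge-cloud scheme of [2]. The closest other analysis is that of Wang *et al.* [3]. They already obtain heterogeneity terms of orders $\eta^2K^2E^2\zeta_g^2$ and $\eta^2E^2\zeta^2$, by inserting a client-to-group drift estimate into a group-to-global one. Their two-level theorem assumes full participation and $\eta KEL<1/(2\sqrt6)$. It needs only averaged heterogeneity bounds and has finer noise terms than (7).

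Jiang and Zhu [4] treat partial worker participation with three learning rates, and Zhou *et al.* [5] treat several aggregation topologies. We have not compared our argument line by line with the proofs in [4], [5]. We do not claim that the orders in (7) are new. Our contribution is the proof, and we know of no shorter one for a two-level bound with sampling.

### 5.2 Proof Techniques

Several ingredients come from single-level analyses. Keeping the squared update norm from the polarization identity to offset the smoothness term is standard, and is done in [6] and [1]. Fraboni *et al.* [7] describe sampling through random aggregation weights and study the effect of weights that do not sum to one. Virtual trajectories for unsampled participants appear in [6], [8]. Horváth *et al.* [9] bound client drift directly, without a step-by-step recursion. Tovmasyan *et al.* [10] use the root-mean-square triangle inequality, with a non-decreasing bound that survives averaging, in an analysis of SCAFFOLD.

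The simplification here comes from combining these tools with (9) and (5). Identity (9) removes the second drift estimate and the surrogate function. Inequality (5) measures the drift against $v+b_g$ rather than $v$, so the coefficient of $\|\nabla f(x_t)\|^2$ suffers no loss.

Example 1 adapts the known construction with two quadratics of different curvature [11], [12], clipped so that Assumption 3 holds everywhere. Mangold *et al.* [13] give a general first-order expansion of this bias.

## 6 Conclusion

We proved the convergence of Group-FEL from one drift lemma and one descent step. Under condition (6), the result gives the bound of [1] with two corrected coefficients, and gives it unchanged when $\Gamma_p$ is large enough. The examples show that the unrestricted printed statement is false, although its design conclusions remain valid. A natural next question is whether an equally short argument works when heterogeneity is bounded only on average.
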